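\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of numerical boundary feedback stabilisation with artificial viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Banda and Weldegiyorgis for the upwind scheme with artificial viscosity, applied to linear $2\times2$ hyperbolic systems with boundary feedback. In the presence of viscosity, their conditions force the feedback matrix to be diagonal. Each grid shift then multiplies the weighted norm by a constant, and the decay follows from the triangle inequality. The proof assumes the CFL condition, two of the three original matrix conditions, and an upper bound on the weight parameter $\mu$. This bound is weaker than the one imposed in the original proof, and examples show that it cannot be omitted. The decay rate obtained is larger than the original one, and the one-step estimate is attained for the feedback matrix $e^{-\mu/2}I$.
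\end{abstract}

\section{Introduction}

Exponentially weighted $L^2$ norms are the standard Lyapunov functions for hyperbolic systems with boundary feedback \cite{CAB,BC}. Their discrete versions give decay rates for finite volume approximations of conservation laws \cite{BH,H} and of balance laws \cite{GS,BW18,GH}. To measure the influence of numerical diffusion, Banda and Weldegiyorgis \cite{BW} discretised the modified equation of the upwind scheme. Their main result, \cite[Theorem 7]{BW}, gives exponential stability under the CFL condition and three identities for the feedback matrix $K$. Its proof expands the square of the update, applies Young's inequality, sums by parts repeatedly, and cancels three boundary forms.

Later work treats related schemes. Herty, Hinzmann, M\"uller and Thein \cite{HHMT} consider three-point schemes with extrapolation at the outflow boundary, and obtain a decay estimate with a residual. Yang and Yong \cite[Lemma 3.4]{YY} write the upwind scheme without added viscosity as a convex combination, apply Jensen's inequality and shift the summation index. Their argument is the closest to the one below. Neither estimate concerns the boundary conditions of \cite{BW}, and we know of no other proof of the theorem considered here.

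The goal of this paper is to prove that theorem without the energy computation. Writing a monotone scheme as a convex combination of shifts is classical, see e.g.\ \cite{L}, and the Lyapunov function and the final elementary estimate of the rate are taken from \cite{BW}. The additional observation is that the conditions on $K$ are linear in the diagonal matrices they contain. With viscosity, two of them already determine $K$ up to signs, and then no boundary terms arise.

One point about the statement needs care. Theorem 7 of \cite{BW} is printed without an upper bound on the weight parameter $\mu$, but its proof assumes $\epsilon\mu e^{\mu\dx}\le\alpha$, where $\epsilon$ is the larger viscosity and $\alpha$ the smaller absolute speed. With no bound on $\mu$ the statement is false. We prove it under a weaker bound than that of \cite{BW}, without the third matrix condition, and with a larger decay rate.

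Section \ref{sec:problem} defines the problem and explains the idea on the continuous level. Section \ref{sec:main} contains the theorem and its complete proof. Section \ref{sec:examples}, which the proof does not use, discusses sharpness and extensions.

\section{Motivation and Definition of the Problem}\label{sec:problem}

Let $a^-<0<a^+$ and $K\in\mathbb R^{2\times2}$. In Riemann invariants $U=(U^+,U^-)^\top$, the controlled system on $0\le x\le1$ is
\begin{equation}\label{eq:pde}
\partial_tU^\pm+a^\pm\partial_xU^\pm=0,\qquad
\begin{pmatrix}U^+(t,0)\\U^-(t,1)\end{pmatrix}
=K\begin{pmatrix}U^+(t,1)\\U^-(t,0)\end{pmatrix}.
\end{equation}
The grid is given by $\dx=1/J$, $x_j=(j-\frac12)\dx$ and $t^n=n\dt$, with ghost cells $j=0$ and $j=J+1$. Note that $x_{j+J}=x_j+1$ and $x_{J+1-j}=1-x_j$. The CFL condition is
\begin{equation}\label{eq:cfl}
0<\lambda^\pm:=|a^\pm|\frac{\dt}{\dx}\le1.
\end{equation}

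As motivation, take $K=e^{-\mu/2}I$ with $\mu>0$, and extend $u=U^+(t,\cdot)$ to the real line by $u(x)=e^{-\mu/2}u(x+1)$. Then $e^{-\mu x}u(x)^2$ has period one, so that
\[
\int_0^1e^{-\mu x}u(x-h)^2\,dx=e^{-\mu h}\int_0^1e^{-\mu x}u(x)^2\,dx,\qquad h\in\mathbb R.
\]
Thus a translation only rescales the weighted norm. The exact solution evolves by a translation, and one step of the scheme below is an average of three translations.

\section{Main results}\label{sec:main}

The modified equation of the upwind scheme has the diffusion coefficients $\epsilon^\pm:=\frac12|a^\pm|\dx(1-\lambda^\pm)$. We write
\[
d^\pm:=\epsilon^\pm\frac{\dt}{\dx^2}=\tfrac12\lambda^\pm(1-\lambda^\pm),\qquad
\epsilon:=\max\{\epsilon^+,\epsilon^-\},\qquad \alpha:=\min\{a^+,|a^-|\}.
\]
The discretisation studied in \cite[(19)]{BW} is, for $j=1,\dots,J$ and $n\ge0$,
\begin{subequations}\label{eq:scheme}
\begin{gather}
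U_j^{n+1,\pm}=U_j^{n,\pm}-\lambda^\pm\bigl(U_j^{n,\pm}-U_{j\mp1}^{n,\pm}\bigr)
+d^\pm\bigl(U_{j+1}^{n,\pm}-2U_j^{n,\pm}+U_{j-1}^{n,\pm}\bigr),\label{eq:update}\\
\begin{pmatrix}U_0^{n,+}\\U_{J+1}^{n,-}\end{pmatrix}
=K\begin{pmatrix}U_J^{n,+}\\U_1^{n,-}\end{pmatrix},\qquad
\begin{pmatrix}U_1^{n,+}-U_0^{n,+}\\U_{J+1}^{n,-}-U_J^{n,-}\end{pmatrix}
=K\begin{pmatrix}U_{J+1}^{n,+}-U_J^{n,+}\\U_1^{n,-}-U_0^{n,-}\end{pmatrix},\label{eq:bc}
\end{gather}
\end{subequations}
with arbitrary initial values $U_1^0,\dots,U_J^0$. For invertible $K$, \eqref{eq:bc} determines all ghost values.

\begin{defn}[Discrete Lyapunov function]
For $\mu>0$, let
\[
\mathcal L^n:=\dx\sum_{j=1}^J\Bigl(e^{-\mu x_j}|U_j^{n,+}|^2+e^{\mu x_j}|U_j^{n,-}|^2\Bigr).
\]
\end{defn}

\begin{defn}[Discrete exponential stability]\label{def:stab}
Let $\|U^n\|^2:=\dx\sum_{j=1}^J(|U_j^{n,+}|^2+|U_j^{n,-}|^2)$. System \eqref{eq:scheme} is called exponentially stable if, for some $C_1,C_2>0$, all its solutions obey $\|U^n\|\le C_2e^{-C_1t^n}\|U^0\|$ for all $n\ge0$.
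\end{defn}

To state the conditions on $K$, put
\[
c^\pm(s):=|a^\pm|-\frac{\epsilon^\pm}{\dx}\bigl(e^{s\dx}-1\bigr),\qquad
b^\pm:=|a^\pm|+\frac{2\epsilon^\pm}{\dx}.
\]
Divide condition (22) of \cite{BW} by $e^{-\mu x_1}$, and conditions (23) and (24) by $e^{-\mu x_0}/\dx$. They become, for $i=1,2,3$ respectively,
\begin{equation}\label{eq:K}
K^\top D_iK=e^{-\mu}D_i,
\end{equation}
where
\[
D_1=\diag\{c^+(\mu),\,e^\mu c^-(\mu)\},\quad
D_2=\diag\{\epsilon^+,\,-e^\mu\epsilon^-\},\quad
D_3=\diag\{b^+\epsilon^+,\,-e^\mu b^-\epsilon^-\}.
\]
The decay is expressed through
\[
g^\pm(s):=(\lambda^\pm+d^\pm)e^{-s\dx}+(1-\lambda^\pm)^2+d^\pm e^{s\dx},\qquad
\eta(s):=\alpha se^{-s\dx}-\epsilon s^2 .
\]
The rate found in \cite{BW} for $\mathcal L^n$ is $\eta_N=\eta(\mu)$.

\begin{thm}[Stability]\label{thm:main}
Assume \eqref{eq:cfl}. Let $\mu>0$ satisfy
\begin{equation}\label{eq:mu}
c^+(\mu)>0,\qquad c^-(\mu)>0,
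\end{equation}
which holds in particular if $\epsilon\mu e^{\mu\dx}\le\alpha$. Let $K$ satisfy \eqref{eq:K} for $i=1,2$. Then $\rho:=\max_\pm g^\pm(\mu/2)$ lies in $(0,1)$, and every solution of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:decay}
\mathcal L^{n+1}\le\rho^2\mathcal L^n\le(1-\dt\,\eta_N)\,\mathcal L^n,\qquad n\ge0.
\end{equation}
The system is exponentially stable, with $C_2=e^\mu$ and $C_1=(1-\rho)/\dt\ge\eta(\mu/2)>\eta_N/2$.
\end{thm}

\begin{proof}
Set $v_j^{n,+}:=U_j^{n,+}$ and $v_j^{n,-}:=U_{J+1-j}^{n,-}$, and let $\|v\|_\mu^2:=\dx\sum_{j=1}^Je^{-\mu x_j}|v_j|^2$. Then
\[
\mathcal L^n=\|v^{n,+}\|_\mu^2+e^\mu\|v^{n,-}\|_\mu^2 .
\]
Dropping the sign $\pm$, both components of \eqref{eq:update} read
\begin{equation}\label{eq:convex}
v_j^{n+1}=(\lambda+d)\,v_{j-1}^n+(1-\lambda)^2\,v_j^n+d\,v_{j+1}^n.
\end{equation}
The three coefficients are non-negative and sum to one.

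\medskip\noindent\emph{Step 1: if $\epsilon>0$, then $K$ is diagonal.}
The matrix $D_1$ is positive definite, while $D_2$ is non-zero and not definite. They therefore span the diagonal $2\times2$ matrices, and by linearity $K^\top DK=e^{-\mu}D$ for every diagonal $D$. The choices $D=\diag\{1,0\}$ and $D=\diag\{0,1\}$ give
\[
K=\diag\{k^+,k^-\},\qquad |k^\pm|=e^{-\mu/2}.
\]

\medskip\noindent\emph{Step 2: the one-step estimate.}
Let $\epsilon>0$. By Step 1, the boundary conditions \eqref{eq:bc} reduce for each component to
\begin{equation}\label{eq:periodic}
v_0^n=kv_J^n,\qquad v_1^n=kv_{J+1}^n.
\end{equation}
Hence $e^{-\mu x_j}|v_j^n|^2$ has the same value at $j=0$ as at $j=J$, and the same value at $j=1$ as at $j=J+1$. Shifting the summation index gives
\begin{equation}\label{eq:shift}
\|(v_{j-1}^n)_j\|_\mu=e^{-\mu\dx/2}\|v^n\|_\mu,\qquad
\|(v_{j+1}^n)_j\|_\mu=e^{\mu\dx/2}\|v^n\|_\mu .
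\end{equation}
The triangle inequality in \eqref{eq:convex} now yields $\|v^{n+1}\|_\mu\le g(\mu/2)\|v^n\|_\mu$ for each component. Thus $\mathcal L^{n+1}\le\rho^2\mathcal L^n$.

If $\epsilon=0$, then $\lambda^\pm=1$, $c^+=c^-$, and \eqref{eq:convex} is the pure shift $v_j^{n+1}=v_{j-1}^n$. In this case regard $v_j=(v_j^+,v_j^-)^\top$ as a vector, with $|v_j|^2:=(v_j^+)^2+e^\mu(v_j^-)^2$. Condition \eqref{eq:K} for $i=1$ gives $|v_0^n|=|Kv_J^n|=e^{-\mu/2}|v_J^n|$. So the first identity in \eqref{eq:shift} still holds, and $\mathcal L^{n+1}=e^{-\mu\dx}\mathcal L^n=\rho^2\mathcal L^n$.

\medskip\noindent\emph{Step 3: the rate.}
For $0<s\le\mu$ we have $c^\pm(s)\ge c^\pm(\mu)>0$, and so
\begin{equation}\label{eq:factor}
\frac{1-g^\pm(s)}{\dt}=\frac{1-e^{-s\dx}}{\dx}\,c^\pm(s)>0 .
\end{equation}
In particular $0<\rho<1$. The inequality $e^y-1<ye^y$ for $y>0$ shows that the first factor on the right exceeds $se^{-s\dx}$. It also shows that $c^\pm(s)\ge\alpha-\epsilon se^{s\dx}$, strictly if $\epsilon>0$, which is why $\epsilon\mu e^{\mu\dx}\le\alpha$ implies \eqref{eq:mu}. Therefore
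\[
g^\pm(s)\le1-\dt\,\eta(s),\qquad 0<s\le\mu .
\]
By convexity of the square, $g^\pm(\mu/2)^2\le g^\pm(\mu)$, so the choice $s=\mu$ completes \eqref{eq:decay}. The choice $s=\mu/2$ gives $C_1\ge\eta(\mu/2)$, and $\eta(\mu/2)>\eta(\mu)/2$ is clear from the definition of $\eta$. Finally, $e^{-\mu}\|U^n\|^2\le\mathcal L^n\le e^\mu\|U^n\|^2$ implies
\[
\|U^n\|\le e^\mu\rho^n\|U^0\|\le e^\mu e^{-C_1t^n}\|U^0\|.\qedhere
\]
\end{proof}

\begin{rem}
The hypotheses of Theorem \ref{thm:main} imply \eqref{eq:K} for $i=3$: use Step 1 if $\epsilon>0$, and $D_3=0$ otherwise. Condition \eqref{eq:mu} is equivalent to $(1-\lambda^\pm)(e^{\mu\dx}-1)<2$, so it holds at every admissible CFL number once $\mu\dx\le\ln3$.
\end{rem}

\section{Exact computations and extensions}\label{sec:examples}

\subsection{Example 1: the estimate is attained}

The computations in \cite{BW} use $K=e^{-\mu/2}I$, which satisfies \eqref{eq:K} for $i=1,2,3$ and every $\mu>0$. Set one component to zero and let the other be
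\begin{equation}\label{eq:mode}
v_j^n=g(\mu/2)^n\,e^{\mu x_j/2},\qquad j=0,\dots,J+1.
\end{equation}
This solves \eqref{eq:convex} and \eqref{eq:periodic}. Choosing the component with the larger $g^\pm(\mu/2)$ gives $\mathcal L^n=\rho^{2n}\mathcal L^0$. The best rate for $\mathcal L^n$ is therefore exactly $-2\ln\rho/\dt$. For fixed $\mu$ and $\dt/\dx$, Taylor expansion gives
\[
-\frac{2\ln\rho}{\dt}=\min_\pm\bigl(|a^\pm|\mu-\epsilon^\pm\mu^2\bigr)+\mathcal O(\dx^2).
\]
For $a^\pm=\pm1$, $J=100$, $\lambda^\pm=\frac12$ and $\mu=\frac12$, the best rate is $0.4994$ to four decimals, while $\eta_N=0.4969$.

\subsection{Example 2: a bound on \texorpdfstring{$\mu$}{mu} is necessary}

Let $a^\pm=\pm1$ and $\lambda^\pm=\frac12$. Then $d^\pm=\frac18$, and \eqref{eq:mu} reads $e^{\mu\dx}<5$. If $e^{\mu\dx}=100$, then
\[
g^\pm(\mu/2)=\tfrac58\cdot\tfrac1{10}+\tfrac14+\tfrac18\cdot10=\tfrac{25}{16}.
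\]
The solution \eqref{eq:mode} grows exponentially, although the CFL condition and all three matrix conditions hold. This disproves the statement without a restriction on $\mu$.

Stability can already fail at the endpoint $e^{\mu\dx}=5$. There $D_1=0$, and $D_2$, $D_3$ are multiples of $\diag\{1,-e^\mu\}$. All three conditions then hold for
\[
K_\theta=e^{-\mu/2}\begin{pmatrix}\cosh\theta&e^{\mu/2}\sinh\theta\\ e^{-\mu/2}\sinh\theta&\cosh\theta\end{pmatrix},\qquad\theta\in\mathbb R .
\]
For the vectors $v_j=(v_j^+,v_j^-)^\top$, \eqref{eq:bc} becomes $v_0=K_\theta v_J$ and $v_{J+1}=v_J+K_{-\theta}^{-1}(v_1-K_\theta v_J)$. The trace of $K_{-\theta}^{-1}K_\theta$ is $2\cosh2\theta$. For $J\ge2$, the $2J\times2J$ update matrix consequently has trace $J/2+(1-\cosh2\theta)/4$. For large $\theta$ this is below $-2J$, so some eigenvalue has modulus greater than one.

\subsection{Extensions}

\begin{rem}[Larger values of $\mu$]
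Assume \eqref{eq:cfl} and all three conditions \eqref{eq:K}, but not \eqref{eq:mu}. Let $\epsilon>0$, since otherwise \eqref{eq:mu} is automatic. Exclude only the degenerate case $a^+=|a^-|$, $c^\pm(\mu)=0$ met in Example 2. Then two of the $D_i$ are still linearly independent:
\begin{itemize}
\item If $a^+=|a^-|$, then $D_1$ is definite and $D_2$ is indefinite.
\item If exactly one of $\epsilon^\pm$ vanishes, the corresponding entry is zero in $D_2$ and non-zero in $D_1$.
\item Otherwise $\epsilon^\pm>0$ and $\lambda^+\ne\lambda^-$. The numbers $b^\pm=\lambda^\pm(2-\lambda^\pm)\dx/\dt$ then differ, so $D_2$ and $D_3$ are independent.
\end{itemize}
Hence the conclusions of Steps 1 and 2 remain valid, and the system is stable whenever $\rho<1$. More precisely, by \eqref{eq:convex} and \eqref{eq:periodic}, the $J$ sequences $v_j=\zeta^j$ with $k\zeta^J=1$ form a basis of eigenvectors for each component. The system is therefore exponentially stable if and only if $|(\lambda+d)\zeta^{-1}+(1-\lambda)^2+d\zeta|<1$ for all these $\zeta$ and both components.
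\end{rem}

\begin{rem}[Larger systems]
Theorem \ref{thm:main} also holds for any number of non-zero speeds $a_l$, with $U^\pm$ vector-valued, one diagonal entry of $D_1$ and $D_2$ per component, and \eqref{eq:cfl} and \eqref{eq:mu} required for every speed. Indeed, \eqref{eq:K} for $i=1,2$ shows that $K$ commutes with $D_1^{-1}D_2$. The diagonal entries of this matrix are
\[
\operatorname{sign}(a_l)\,\frac{\dx\,(1-\lambda_l)}{2-(1-\lambda_l)(e^{\mu\dx}-1)} .
\]
Two of them coincide only if the speeds are equal or both have $\lambda_l=1$. So $K$ is block diagonal with respect to these groups of components. On each block the $c_l(\mu)$ agree, and \eqref{eq:K} gives $|Kv|=e^{-\mu/2}|v|$ in the norm $|v|^2=|v^+|^2+e^\mu|v^-|^2$. Step 2 applies to each block with vector-valued $v_j$, in its first form if $\lambda_l<1$ and in its second form if $\lambda_l=1$. Step 3 is unchanged.
\end{rem}

\section{Conclusion}

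Under the CFL condition, the bound \eqref{eq:mu} and two matrix conditions, the stability theorem of \cite{BW} follows from one linear-algebra observation and the triangle inequality. The same argument gives the exact decay rate for the feedback used in the computations of \cite{BW}. It relies on the equalities in \eqref{eq:K} and on non-negative coefficients. Feedback laws given by matrix inequalities, and higher-order schemes, are not covered.

\end{document}
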